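\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\VV}{\mathcal{V}_A}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\aalpha}{\bm{\alpha}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\E}{E}

\title{\bf A short consistency proof for partial least squares with sparsely observed curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Lockhart (2020) adapted functional partial least squares to sparse, noisy curves. Their main theorem says that the estimator is consistent, in $L^2$ and (under one more assumption) uniformly, when the number $p$ of basis functions diverges slowly. We give a short proof. The smallest eigenvalue of the underlying Gram matrix decays faster than every geometric sequence, so factors exponential in $p$ need not be tracked. One crude perturbation bound then covers both norms and every size of the covariance function. The bias is bounded by completing a square. The argument also replaces the original growth conditions on $p$ by a single weaker one.
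\end{abstract}

\section{Introduction}\label{sec:intro}

In scalar-on-function regression, a response $Y$ depends on a random curve $X$ on $\TT=[0,1]$ through
\[
Y=\mu_Y+\int\beta(X-\mu_X)+\sigma_\varepsilon\varepsilon .
\]
Here $\mu_X$ and $\mu_Y$ are the means, the noise $\varepsilon$ is standardized and uncorrelated with $X$, and $\int f$ stands for $\int_\TT f(t)\dd t$. The covariance functions
\[
v_A(s,t)=\cov\{X(s),X(t)\},\qquad v_C(t)=\cov\{Y,X(t)\}
\]
are continuous. The integral operator $\VV$ with kernel $v_A$ is compact and satisfies $\VV(\beta)=v_C$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, with orthonormal eigenfunctions $\phi_1,\phi_2,\ldots$. For identifiability, $\beta$ is taken to lie in the closed span of the $\phi_k$.

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the $L^2$ and supremum norms of functions, and $|\cdot|$ for the Euclidean norm and the matrix norm it induces.

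\subsection{Functional partial least squares}

Functional partial least squares (FPLS) approximates $\beta$ in the Krylov subspace spanned by $g_j=\VV^{j-1}(v_C)$, $j=1,\ldots,p$. Put $\bm g_p=[g_1,\ldots,g_p]^\top$ and
\begin{equation}\label{eq:D}
\DD_p=\left[\int g_j\VV(g_k)\right]_{1\le j,k\le p},\qquad
\aalpha_p=\left[\int g_jv_C\right]_{1\le j\le p}.
\end{equation}
Let $\tau_p$ be the smallest eigenvalue of $\DD_p$. When $\tau_p>0$, the FPLS approximation is
\begin{equation}\label{eq:beta.p}
\beta_p=\bm g_p^\top\bm u_p,\qquad \bm u_p=\DD_p^{-1}\aalpha_p;
\end{equation}
see \citet[Section~3.2]{DH}. It is the orthogonal projection of $\beta$ onto the Krylov subspace for the form $(f,g)\mapsto\int f\VV(g)$. It is also the $p$th conjugate gradient iterate for the equation $\VV(\beta)=v_C$ \citep{PdH}.

\subsection{Sparse observations and earlier proofs}

The data come from independent copies $(X_i,Y_i)$, $i=1,\ldots,n$, of $(X,Y)$. Each curve is seen only through
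\[
\widetilde X_i(T_{i\ell})=X_i(T_{i\ell})+\sigma_ee_{i\ell},\qquad \ell=1,\ldots,L_i,
\]
with random counts $L_i\sim L$, random times $T_{i\ell}\sim T$ and standardized errors $e_{i\ell}$. The PLEASS estimator of \citet{ZL}, hereafter ZL, substitutes smoothed covariance functions into \eqref{eq:beta.p}. Their Theorem~1 is its consistency for diverging $p$.

ZL follow the route of \citet{DH}, as does \citet{Z} for functional responses. They propagate errors through the powers of $\VV$, expand the inverse of the estimated Gram matrix, and keep the exact powers of $p$ and $\|v_A\|_2$ throughout. Each bound has one version for $\|v_A\|_2<1$ and another for $\|v_A\|_2\ge1$, and the supremum norm needs a second pass.

The closest short argument known to us is that of \citet[Theorem~3]{BK}. It proves prediction consistency for kernel partial least squares, with population and empirical operators that are positive semidefinite contractions, through a bound quadratic in the inverse Gram matrix. \citet{FK} and \citet{CGM} give perturbation bounds in finite dimensions. \citet{BCT} obtain rates for a variant of FPLS with fully observed curves. They use a source condition and the positivity of the sample covariance, a property that a smoothed covariance may lack.

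Like Blanchard and Kr\"amer, Delaigle and Hall, and ZL, we split the error at $\beta_p$ and perturb the linear system \eqref{eq:beta.p}. The saving comes from the inequality
\begin{equation}\label{eq:key}
\tau_p\le\sigma_\beta^2(\lambda_1\cdots\lambda_p)^2,\qquad\text{where }\sigma_\beta^2=\int\beta\VV(\beta).
\end{equation}
Since $\lambda_k\to0$, any positive power of $\tau_p$ absorbs any factor exponential in $p$. The assumptions of ZL allow the covariance error to be magnified by $\tau_p^{-2}$. Crude entrywise bounds magnify it by $\tau_p^{-3/2}$ times an exponential factor, and the spare $\tau_p^{1/2}$ pays for that factor. No recursion, matrix expansion, separate regimes or second pass is needed.

Rapid decay of the smallest eigenvalue of a Hankel moment matrix such as $\DD_p$ is a classical subject \citep{WW,BS}. The test polynomial behind \eqref{eq:key} is the one used to compare partial least squares with principal components (\citealp{PdH}; \citealp[Theorem~1]{BK}). Our contribution is to use this decay in place of the error bookkeeping.

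We also prove that $\|\beta_p-\beta\|_2\to0$. For this step ZL cite \citet[Theorem~3.2]{DH}, which places $\beta$ in the closed Krylov space and so directly gives convergence only in the weaker norm induced by $\VV$. Convergence in $L^2$ is known from the theory of conjugate gradients (\citealp{KN}; \citealp{NP}; \citealp[Theorem~7.9]{EHN}). From that theory we borrow the device of dividing the residual polynomial by the factor belonging to its smallest zero. Completing a square then bounds the $L^2$ error in one step. For related comparisons of conjugate gradients with gradient flow, see \citet{HRS}.

Section~\ref{sec:method} defines the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses them. Appendix~\ref{app:LLS} derives the standard smoothing rates, which ZL quote without proof. The new proof is in Appendix~\ref{app:proofs}.

\section{Methodology}\label{sec:method}

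Let $\hat v_A$ and $\hat v_C$ estimate $v_A$ and $v_C$. We require $\hat v_A$ to be symmetric, but it need not be positive semidefinite. Define $\hat{\bm g}_p$, $\widehat\DD_p$ and $\hat\aalpha_p$ as above, with $(\hat v_A,\hat v_C)$ in place of $(v_A,v_C)$. The PLEASS estimator is
\begin{equation}\label{eq:beta.hat}
\hat\beta_p=\hat{\bm g}_p^\top\hat{\bm u}_p,\qquad \hat{\bm u}_p=\widehat\DD_p^{-1}\hat\aalpha_p .
\end{equation}
Its value when $\widehat\DD_p$ is not positive definite will not matter. The data enter our argument only through
\[
\delta_n=\max\{\|\hat v_A-v_A\|_\infty,\ \|\hat v_C-v_C\|_\infty\}.
\]

ZL use the local linear smoother (LLS) with bandwidths $h_\mu$, $h_A$ and $h_C$. Their conditions (C1)--(C14), recalled in Appendix~\ref{app:proofs}, serve to supply the smoothing rates of \citet{YMWa,YMWb}, which give
\begin{equation}\label{eq:rate}
\delta_n=O_p(\zeta_A+\zeta_C),\qquad
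\zeta_A=n^{-1/2}h_A^{-2},\qquad
\zeta_C=n^{-1/2}(h_\mu^{-1}+h_C^{-1}).
\end{equation}
This statement involves neither $p$ nor partial least squares. Appendix~\ref{app:LLS} proves it and spells out the regularity that (C1)--(C14) leave tacit.

\begin{Remark}
ZL analyze \eqref{eq:beta.hat} but compute it by Gram--Schmidt orthonormalization with respect to $\hat v_A$. The two agree when $\widehat\DD_p$ is positive definite. Indeed, the orthonormal basis is $[\hat w_1,\ldots,\hat w_p]=\hat{\bm g}_p^\top\mathbf Q$ with $\mathbf Q^\top\widehat\DD_p\mathbf Q=\mathbf I$, so $\sum_j\hat w_j\int\hat w_j\hat v_C=\hat{\bm g}_p^\top\mathbf Q\mathbf Q^\top\hat\aalpha_p=\hat\beta_p$. As in their proof, the numerical cut-off for small pivots is disregarded. Under Lemma~\ref{lem:stable} below, every pivot is at least $\tau_p/2$, so a smaller cut-off has no effect.
\end{Remark}

\section{Asymptotic properties}\label{sec:theory}

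As in ZL, $p=p(n)\to\infty$ and $\tau_p>0$. One condition on the growth of $p$ suffices for both norms.

\begin{Theorem}\label{thm:main}
Suppose that $\delta_n=O_p(\tau_p^\gamma)$ for some $\gamma>3/2$. Then, as $n\to\infty$,
\[
\|\hat\beta_p-\beta_p\|_\infty\to_p0\qquad\text{and}\qquad\|\hat\beta_p-\beta\|_2\to_p0 .
\]
Moreover, $\|\hat\beta_p-\beta\|_\infty\to_p0$ if and only if $\|\beta_p-\beta\|_\infty\to0$.
\end{Theorem}

ZL impose a growth condition (C15) for the $L^2$ norm and another, (C16), for the supremum norm. Each implies $\zeta_A+\zeta_C=o(\tau_p^2)$. Their theorem therefore follows from the case $\gamma=2$, and either condition gives both conclusions.

\begin{Corollary}[Theorem~1 of ZL]\label{cor:ZL}
Let $\hat v_A$ and $\hat v_C$ be the LLS estimators under {\rm(C1)--(C14)}, or any other estimators satisfying \eqref{eq:rate}. Assume {\rm(C15)} or {\rm(C16)}. Then $\|\hat\beta_p-\beta\|_2\to_p0$. If also $\|\beta_p-\beta\|_\infty\to0$, then $\|\hat\beta_p-\beta\|_\infty\to_p0$.
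\end{Corollary}

\section{Conclusion and discussion}\label{sec:conclusion}

Given the smoothing rates, the consistency of PLEASS rests on two short deterministic lemmas. They apply to any uniformly consistent covariance estimators, including spline smoothers and estimators built from dependent curves.

Inequality \eqref{eq:key} also shows how slowly $p$ must grow under the original assumptions. Condition (C15) forces $\tau_p^2\ge\zeta_A\ge n^{-1/2}$ for large $n$, while \eqref{eq:key} gives $p^{-1}\log\tau_p\to-\infty$. Hence $p=o(\log n)$, and the clause $p=O(\zeta_A^{-1})$ in (C15) is redundant. We do not claim that the exponent $3/2$ is optimal. Like the theorem of ZL, Theorem~\ref{thm:main} concerns a deterministic sequence $p(n)$ and does not cover a choice of $p$ by cross-validation.

\appendix

\section{Local linear smoother}\label{app:LLS}

This appendix is included for completeness and is not used in the proof of Theorem~\ref{thm:main}.

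Let subject $i$ contribute pairs $(S_{ik},Z_{ik})\in\TT^d\times\mathbb R$, where $d\in\{1,2\}$. For a kernel $\kappa$, a bandwidth $h$ and a point $s\in\TT^d$, put $K(y)=\prod_{j=1}^d\kappa(y_j)$, $y_{ik}=(S_{ik}-s)/h$ and $\bm z_{ik}=[1,y_{ik}^\top]^\top$. The LLS at $s$ is the first coordinate of $\mathbf B^{-1}\bm c$, where
\[
\mathbf B=\frac1{nh^d}\sum_{i,k}K(y_{ik})\bm z_{ik}\bm z_{ik}^\top,\qquad
\bm c=\frac1{nh^d}\sum_{i,k}K(y_{ik})\bm z_{ik}Z_{ik}.
\]
It is applied three times.
\begin{enumerate}
\item[(i)] Smoothing $\widetilde X_i(T_{i\ell})$ against $T_{i\ell}$ with bandwidth $h_\mu$ gives $\hat\mu_X$.
\item[(ii)] Smoothing $\widetilde X_i(T_{i\ell})\widetilde X_i(T_{i\ell'})$ against $(T_{i\ell},T_{i\ell'})$, over ordered pairs $\ell\ne\ell'$ and with bandwidth $h_A$, gives the symmetric function $\hat v_A(s,t)+\hat\mu_X(s)\hat\mu_X(t)$.
\item[(iii)] Smoothing $\{\widetilde X_i(T_{i\ell})-\hat\mu_X(T_{i\ell})\}(Y_i-\bar Y)$ against $T_{i\ell}$ with bandwidth $h_C$ gives $\hat v_C$. Here $\bar Y$ is the sample mean. (ZL print a further subtraction of $\bar Y\hat\mu_X$. The products are already centered, so we treat it as a misprint.)
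\end{enumerate}

The passage from (C1)--(C14) to \eqref{eq:rate} presupposes some regularity that is not written in those conditions. We read them as follows. The count $L$ is bounded, as in the abstract of ZL. The noise $\varepsilon$ is independent of the other variables, $\kappa$ is taken in its continuous version, and the density $f_1$ of $T$ is positive on $\TT$. The derivatives in (C5)--(C6) pass under the integral sign, so that $\mu_X$, $v_A$ and hence $v_C=\VV(\beta)$ are twice continuously differentiable. Some such reading is needed in ZL as well. For instance, if $f_1(t)\propto e^{-1/t}$, the smoothing window at $0$ is empty with probability tending to one. Corollary~\ref{cor:ZL} holds under any reading that yields \eqref{eq:rate}.

\begin{proof}[Proof of \eqref{eq:rate}]
We use the Fourier argument of \citet{YMWa}. At first, center the products in (iii) at the true means. In all three cases the subjects are then independent, $\E Z^2<\infty$, and $F(s)=\E(Z\mid S=s)$ is twice continuously differentiable.

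Each entry of $\mathbf B$ and $\bm c$ has the form $\Psi(s)=(nh^d)^{-1}\sum_{i,k}\psi(y_{ik})W_{ik}$, where $\E W^2<\infty$ and $\psi$ is $K$ times a monomial. On the support of $K$, the monomial equals a smooth compactly supported function. Hence $\psi(y)=\int e^{\mathrm i\omega^\top y}\check\psi(\omega)\dd\omega$ with $\check\psi$ integrable, by (C10). The variables $U_i(\omega)=\sum_ke^{\mathrm i\omega^\top S_{ik}/h}W_{ik}$ are independent with uniformly bounded variances, so
\begin{equation}\label{eq:fourier}
\E\sup_s|\Psi(s)-\E\Psi(s)|
\le h^{-d}\int|\check\psi(\omega)|\E\Big|\frac1n\sum_i\{U_i(\omega)-\E U_i(\omega)\}\Big|\dd\omega
=O(n^{-1/2}h^{-d}).
\end{equation}

For small $h$, the set $\{y:s+hy\in\TT^d\}$ contains the part of the support of $K$ lying in some orthant. Since $\kappa$ is symmetric and $f_1$ is bounded below, the eigenvalues of $\E\mathbf B$ are bounded away from zero uniformly in $s$. By \eqref{eq:fourier}, $\sup_s|\mathbf B^{-1}|=O_p(1)$. With $\bm a=[F(s),h\nabla F(s)^\top]^\top$, Taylor's formula gives $\E\bm c=(\E\mathbf B)\bm a+O(h^2)$ uniformly. Therefore
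\[
\sup_s|\mathbf B^{-1}\bm c-\bm a|=O_p(n^{-1/2}h^{-d}+h^2)=O_p(n^{-1/2}h^{-d}),
\]
because $nh^{2d+4}=O(1)$.

Finally, restoring the estimated means in (iii) changes each product by at most $W_{i\ell}$ times a common factor of order $O_p(n^{-1/2}h_\mu^{-1})$, where
\[
W_{i\ell}=1+|\widetilde X_i(T_{i\ell})-\mu_X(T_{i\ell})|+|Y_i-\mu_Y|.
\]
The kernel average of the $W_{i\ell}$ has bounded mean, so it is uniformly $O_p(1)$ by \eqref{eq:fourier}. Thus $\hat v_C$ changes by $O_p(n^{-1/2}h_\mu^{-1})$ uniformly. The three cases together give \eqref{eq:rate}.
\end{proof}

\section{Technical details: conditions, lemmas, and proofs}\label{app:proofs}

The conditions of ZL, in their numbering, are as follows.
\begin{description}
\item[(C1)--(C3)] $\E L<\infty$ and $\Pr(L\ge2)>0$. The curve, the count, the times and the measurement errors are mutually independent, and $\E\widetilde X(T)^4<\infty$.
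\item[(C4)--(C7)] $T$ has a twice continuously differentiable density $f_1$ with support $\TT$. The joint densities of one and of two pairs $(T,\widetilde X(T))$ from a subject have uniformly continuous second derivatives in the time arguments. The functions $\mu_X$, $v_A$ and $v_C$ are continuous.
\item[(C8)--(C10)] $\kappa$ is a symmetric, compactly supported probability density whose Fourier transform is integrable.
\item[(C11)--(C14)] $nh_A^6\to\infty$ and $nh_A^8=O(1)$. Every other bandwidth $h$ satisfies $nh^4\to\infty$ and $nh^6=O(1)$.
\item[(C15)] $p=O(\zeta_A^{-1})$ and, with $b=\|v_A\|_2$ and $k_p=pb^{2p}/\tau_p$,
\[
\begin{cases}
\max(k_p,k_p^2)\,(p\zeta_A+\zeta_C)\to0&\text{if }b\ge1,\\
\max(\tau_p^{-1},\tau_p^{-2})\,(\zeta_A+\zeta_C)\to0&\text{if }b<1.
\end{cases}
\]
\item[(C16)] The same as (C15), with $b=\|v_A\|_\infty$.
\end{description}

The two lemmas need only the model of Section~\ref{sec:intro}. Let $\nu$ be the finite measure on $(0,\lambda_1]$ that puts mass $(\int\beta\phi_k)^2$ at $\lambda_k$ for each $k$. For all polynomials $q_1$ and $q_2$, Parseval's identity gives
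\begin{equation}\label{eq:parseval}
\int\{q_1(\VV)\beta\}\{q_2(\VV)\beta\}=\int q_1(x)q_2(x)\dd\nu(x).
\end{equation}
In particular $\sigma_\beta^2=\int x\dd\nu$. Since $g_j=\VV^j(\beta)$, the entries of $\DD_p$ and $\aalpha_p$ are $\int x^{j+k+1}\dd\nu$ and $\int x^{j+1}\dd\nu$, respectively.

\begin{Lemma}\label{lem:pop}
If $\tau_p>0$, then
\[
\tau_p\le\sigma_\beta^2(\lambda_1\cdots\lambda_p)^2
\qquad\text{and}\qquad
\|\beta-\beta_p\|_2^2\le\int(1-x/\lambda_1)^p\dd\nu(x).
\]
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
Let $\bm a\in\mathbb R^p$ list the coefficients of the monic polynomial $P(x)=\prod_{k<p}(x-\lambda_k)$ in increasing order of degree, so that $|\bm a|\ge1$. The polynomial vanishes at $\lambda_1,\ldots,\lambda_{p-1}$, and $|xP(x)|\le\lambda_1\cdots\lambda_p$ on $[0,\lambda_p]$. Hence
\[
\tau_p\le\bm a^\top\DD_p\bm a=\int x^3P^2\dd\nu\le(\lambda_1\cdots\lambda_p)^2\int x\dd\nu,
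\]
which is the first claim.

For the second, write $\beta-\beta_p=r(\VV)\beta$, where $r(x)=1-[x,\ldots,x^p]\bm u_p$. The equations $\DD_p\bm u_p=\aalpha_p$ say that
\begin{equation}\label{eq:orth}
\int x^2rq\dd\nu=0\qquad\text{for every polynomial $q$ of degree less than $p$.}
\end{equation}
If $r=0$ $\nu$-almost everywhere, then $\beta_p=\beta$ and we are done. Otherwise $r$ changes sign $p$ times in $(0,\lambda_1)$. If it did not, we could take $q$ monic with simple zeros exactly at the sign changes. Then $rq$ would keep one sign on $[0,\lambda_1]$ and vanish only where $r$ does, contradicting \eqref{eq:orth}. Thus
\[
r(x)=\prod_{j=1}^p(1-x/\theta_j),\qquad0<\theta_1<\cdots<\theta_p<\lambda_1 .
\]
Now take $q(x)=r(x)/(1-x/\theta_1)$. By \eqref{eq:orth}, adding $x^2/(4\theta_1^2)$ to complete the square does not change the following integral:
\[
\|\beta-\beta_p\|_2^2=\int r^2\dd\nu
=\int rq\Big(1-\frac{x}{\theta_1}\Big)\dd\nu
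=\int rq\Big(1-\frac{x}{2\theta_1}\Big)^2\dd\nu .
\]
For $x\ge\theta_1$, the last integrand is nonpositive, since $rq=(1-x/\theta_1)q^2$. For $x<\theta_1$, its three factors lie in $[0,1]$, so it is at most $r(x)\le(1-x/\lambda_1)^p$.
\end{proof}

Put $M=1+\max(\|v_A\|_\infty,\|v_C\|_\infty)$ and $R=4M^2$.

\begin{Lemma}\label{lem:stable}
If $0<\tau_p\le1$ and $R^p\delta_n\le\tau_p/2$, then all eigenvalues of $\widehat\DD_p$ are at least $\tau_p/2$, and
\[
\|\hat\beta_p-\beta_p\|_\infty\le3(1+\sigma_\beta)R^{2p}\tau_p^{-3/2}\delta_n .
\]
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Each entry of $\bm g_p(t)$, $\aalpha_p$ and $\DD_p$ is a product of at most $2p+1$ values of $v_A$ and $v_C$, integrated over a unit cube. As $\delta_n\le1$, these values and their estimates are bounded by $M$ in absolute value. Replacing the factors by their estimates one at a time changes the entry by at most $(2p+1)M^{2p}\delta_n$ in total. The norm of a $p$-vector or a $p\times p$ matrix is at most $p$ times its largest absolute entry, and $p(2p+1)\le4^p$. So, for every $t$,
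\begin{equation}\label{eq:crude}
|\hat{\bm g}_p(t)|\le R^p,\qquad
\max\big\{|\hat{\bm g}_p(t)-\bm g_p(t)|,\ |\hat\aalpha_p-\aalpha_p|,\ |\widehat\DD_p-\DD_p|\big\}\le R^p\delta_n .
\end{equation}
As $\widehat\DD_p$ is symmetric and $R^p\delta_n\le\tau_p/2$, the claim on its eigenvalues follows.

Because $\beta_p$ is a projection of $\beta$,
\[
\tau_p|\bm u_p|^2\le\bm u_p^\top\DD_p\bm u_p=\int\beta_p\VV(\beta_p)\le\sigma_\beta^2 .
\]
Subtracting \eqref{eq:beta.p} from \eqref{eq:beta.hat} gives the identity
\[
\hat\beta_p-\beta_p
=\hat{\bm g}_p^\top\widehat\DD_p^{-1}\big\{\hat\aalpha_p-\aalpha_p-(\widehat\DD_p-\DD_p)\bm u_p\big\}
+(\hat{\bm g}_p-\bm g_p)^\top\bm u_p .
\]
By \eqref{eq:crude}, the supremum norm of the right side is at most
\[
2R^{2p}\tau_p^{-1}(1+|\bm u_p|)\delta_n+R^p|\bm u_p|\delta_n .
\]
Now use $|\bm u_p|\le\sigma_\beta\tau_p^{-1/2}$ and $\tau_p\le1\le R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
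Since $\lambda_k\to0$ and $2\gamma-3>0$, the first bound of Lemma~\ref{lem:pop} gives
\[
R^{2p}\tau_p^{\gamma-3/2}\le\sigma_\beta^{2\gamma-3}\prod_{k=1}^p\big(R^2\lambda_k^{2\gamma-3}\big)\to0 .
\]
Hence $\tau_p\to0$ and $R^{2p}\tau_p^{-3/2}\delta_n\to_p0$. The hypotheses of Lemma~\ref{lem:stable} therefore hold with probability tending to one, and
\[
\|\hat\beta_p-\beta_p\|_2\le\|\hat\beta_p-\beta_p\|_\infty\to_p0 .
\]
Since $\nu$ is a finite measure on $(0,\lambda_1]$, the second bound of Lemma~\ref{lem:pop} and dominated convergence give $\|\beta_p-\beta\|_2\to0$. The remaining claims follow from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ZL}]
If $b\ge1$, then $k_p\ge\tau_p^{-1}$. So each of (C15) and (C16) implies $\zeta_A+\zeta_C=o(\tau_p^2)$, whatever the value of $b$. By \eqref{eq:rate}, Theorem~\ref{thm:main} applies with $\gamma=2$.
\end{proof}

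\begin{thebibliography}{99}

\bibitem[Babii et~al.(2024)]{BCT}
Babii, A., Carrasco, M. \& Tsafack, I. (2024), `Functional partial least-squares: optimal rates and adaptation', arXiv:2402.11134.

\bibitem[Berg \& Szwarc(2011)]{BS}
Berg, C. \& Szwarc, R. (2011), `The smallest eigenvalue of Hankel matrices', \emph{Constr. Approx.} \textbf{34}, 107--133.

\bibitem[Blanchard \& Kr\"amer(2009)]{BK}
Blanchard, G. \& Kr\"amer, N. (2009), `Kernel partial least squares is universally consistent', arXiv:0902.4380.

\bibitem[Castelli et~al.(2024)]{CGM}
Castelli, L., Gannaz, I. \& Marteau, C. (2024), `Regularization and prediction results for PLS regression', arXiv:2410.10237.

\bibitem[Delaigle \& Hall(2012)]{DH}
Delaigle, A. \& Hall, P. (2012), `Methodology and theory for partial least squares applied to functional data', \emph{Ann. Stat.} \textbf{40}, 322--352.

\bibitem[Engl et~al.(1996)]{EHN}
Engl, H.~W., Hanke, M. \& Neubauer, A. (1996), \emph{Regularization of Inverse Problems}, Kluwer, Dordrecht.

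\bibitem[Finocchio \& Krivobokova(2023)]{FK}
Finocchio, G. \& Krivobokova, T. (2023), `An extended latent factor framework for ill-posed linear regression', arXiv:2307.08377.

\bibitem[Hucker et~al.(2025)]{HRS}
Hucker, L., Rei{\ss}, M. \& Stark, T. (2025), `Comparing regularisation paths of (conjugate) gradient estimators in ridge regression', arXiv:2503.05542.

\bibitem[Kammerer \& Nashed(1972)]{KN}
Kammerer, W.~J. \& Nashed, M.~Z. (1972), `On the convergence of the conjugate gradient method for singular linear operator equations', \emph{SIAM J. Numer. Anal.} \textbf{9}, 165--181.

\bibitem[Nemirovskiy \& Polyak(1984)]{NP}
Nemirovskiy, A.~S. \& Polyak, B.~T. (1984), `Iterative methods for solving linear ill-posed problems under precise information. I', \emph{Engrg. Cybernetics} \textbf{22}(3), 1--11.

\bibitem[Phatak \& de~Hoog(2002)]{PdH}
Phatak, A. \& de~Hoog, F. (2002), `Exploiting the connection between PLS, Lanczos methods and conjugate gradients: alternative proofs of some properties of PLS', \emph{J. Chemometrics} \textbf{16}, 361--367.

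\bibitem[Widom \& Wilf(1966)]{WW}
Widom, H. \& Wilf, H. (1966), `Small eigenvalues of large Hankel matrices', \emph{Proc. Amer. Math. Soc.} \textbf{17}, 338--344.

\bibitem[Yao et~al.(2005a)]{YMWa}
Yao, F., M\"uller, H.-G. \& Wang, J.-L. (2005a), `Functional data analysis for sparse longitudinal data', \emph{J. Am. Stat. Assoc.} \textbf{100}, 577--590.

\bibitem[Yao et~al.(2005b)]{YMWb}
Yao, F., M\"uller, H.-G. \& Wang, J.-L. (2005b), `Functional linear regression analysis for longitudinal data', \emph{Ann. Stat.} \textbf{33}, 2873--2903.

\bibitem[Zhou(2020)]{Z}
Zhou, Z. (2020), `Fast implementation of partial least squares for function-on-function regression', arXiv:2005.04798.

\bibitem[Zhou \& Lockhart(2020)]{ZL}
Zhou, Z. \& Lockhart, R.~A. (2020), `Partial least squares for sparsely observed curves with measurement errors', arXiv:2003.11542.

\end{thebibliography}
\end{document}
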